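# Exact Recovery Thresholds of Skip-Gram Network Embeddings in General Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as node2vec learn a center vector and a context vector for each vertex, and usually keep only the first. We determine when each of them separates the communities of a general stochastic block model of logarithmic degree. Our main tool is a formula for the global minimizers of the skip-gram risk which holds at all vertices simultaneously. If the negative sampling exponent satisfies $\alpha\neq1$, single linkage clustering of the context vectors achieves exact recovery down to the information-theoretic threshold. The center vectors, and both sets of vectors if $\alpha=1$, have a different, explicit threshold. For a pair of communities the two thresholds agree exactly when the expected degrees are equal, and their ratio is unbounded. The results hold for almost every connectivity matrix and all node2vec bias parameters. They cover the unconstrained, unregularized risk when the dimension equals the number of communities, and every larger dimension under vanishing weight decay.

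## 1 Introduction

Many questions about network data concern groups of vertices which behave alike, such as fields in a citation network or functional modules of proteins. A common way to find these groups is to embed the vertices in a Euclidean space and cluster the resulting points. DeepWalk (Perozzi et al., 2014) and node2vec (Grover and Leskovec, 2016) obtain such embeddings by applying the skip-gram model (Mikolov et al., 2013) to random walks.

Once the graph is replaced by its embedding, anything the embedding discards is unavailable downstream. The stochastic block model gives a precise benchmark for this loss, because the threshold for recovering every label from the graph is known (Abbe and Sandon, 2015). Existing guarantees for minimizers of the skip-gram risk control an average over vertices, so they cannot say whether this threshold is attained. Our contributions are as follows:

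a) We describe the global minimizers of the risk uniformly over all vertices, including the rare vertices which decide exact recovery.

b) We show that the context vectors attain the information-theoretic threshold whenever $\alpha\ne1$, which includes the default $\alpha=3/4$. The communities need not be balanced, symmetric or assortative.

c) We find the exact threshold at which the center vectors separate the communities, and characterize when it is strictly worse.

### 1.1 Motivation

Skip-gram training assigns to vertex $i$ a center vector $u_i$ and a context vector $v_i$ in $\mathbb R^d$. It repeatedly draws a pair $(i,j)$ of vertices which are close on a random walk, together with negative samples $j_1,\dots,j_\ell$, and takes a gradient step on
$$-\log\sigma(\langle u_i,v_j\rangle)-\sum_{h=1}^{\ell}\log\sigma(-\langle u_i,v_{j_h}\rangle),\qquad \sigma(t)=\frac1{1+e^{-t}}.\tag{1}$$
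Negative samples are drawn with probability proportional to the $\alpha$-th power of vertex frequency. We ask three questions about the minimizers of the expectation of (1).

- **Q1:** What does the embedding of an individual, possibly atypical, vertex represent?
- **Q2:** Do the embeddings separate the communities whenever exact recovery from the graph is possible?
- **Q3:** Which design choices affect the answer?

Q2 is of particular interest when the communities are unequal. Kojaku et al. (2024) observe weaker performance of node2vec in such settings, and suggest that the cause is the $k$-means step rather than the embedding.

### 1.2 Overview of results

We show that both vectors of a vertex are asymptotically functions of its *profile*, which counts its neighbors in each community. The center vector determines the profile only up to a scalar multiple. The context vector determines it completely if $\alpha\ne1$.

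The following example shows the consequences. We call a pair of embedding matrices *balanced* if $U^\top U=V^\top V$. This is the usual way to remove the freedom in the choice of basis.

**Theorem 1.** *Consider two equally likely communities with edge probabilities*
$$\frac{\log n}{n}\begin{pmatrix}32&8\\8&8\end{pmatrix}.$$
*Use node2vec with $d=2$, $\ell=5$, $\alpha=3/4$, a window of size at least two, and no regularization. With probability tending to one, every balanced global minimizer of the risk has the following properties:*

*a) single linkage clustering of the context vectors recovers every label;*

*b) every linear classifier of the center vectors, even one fitted to the true labels, makes at least $n^{1/3}$ errors.*

*If instead $\alpha=1$, then b) holds for the context vectors as well.*

Theorem 2 answers Q1, and Theorem 3 and Proposition 4 answer Q2. As for Q3, under our assumptions the threshold depends only on which vector is kept and on whether $\alpha=1$.

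### 1.3 Related works

Without a rank constraint, the optimal matrix of inner products is a shifted pointwise mutual information matrix (Levy and Goldberg, 2014; Qiu et al., 2018). Zhang and Tang (2021) prove exact recovery from a low-rank approximation of this matrix. That approximation is a different object from a minimizer of the skip-gram risk. Kojaku et al. (2024) linearize the same matrix to study detectability in the planted partition model. The tendency of negative sampling to remove degree information was noted by Kojaku et al. (2021).

For the risk itself, Davison and Austern (2023) prove that the inner products converge on average under graphon models. We use their reduction to limiting sampling weights and their block averaging argument in Lemma 10. The closest work to ours is Davison, Morgan and Ward (2024). They prove that $k$-means on norm-constrained node2vec embeddings misclassifies a vanishing fraction of vertices, when $d$ equals the rank of the limit. They require degrees $\omega(\log n)$ for simple walks and polynomial degrees for biased walks, and do not treat exact recovery. Harker and Bhaskara (2024) prove approximate recovery for gradient descent on DeepWalk, and leave tight guarantees open.

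Comparing embeddings through error exponents goes back to work on spectral methods (Tang and Priebe, 2018). Our proof uses the leave-one-out principle (e.g. Abbe et al., 2020). For the regularized risk, we certify a low-rank stationary point through a convex program, as in Chen et al. (2020).

### 1.4 Notation and nomenclature

Vectors are rows, and $\mathbf e_b$ is a standard basis vector. For $x\ge0$ we write $|x|=\sum_b x_b$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the Frobenius, nuclear and entrywise $\ell_1$ norms. Scalar functions act entrywise on matrices, and $\circ$ is the entrywise product. We set
$$\varphi(t)=\log(1+e^t),\qquad \delta=(\log n)^{-1/2}.$$
Constants $c,C>0$ may depend on the model and the fixed hyperparameters, but not on $n$, $d$ or a vertex. "W.h.p." means with probability tending to one.

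### 1.5 Outline of paper

Section 2 gives our assumptions, Section 3 the main results, and Section 4 the properties of the sampler which we need. Section 5 discusses the scope of the results. The proofs are in the appendix, beginning with an outline.

## 2 Framework of analysis

### 2.1 Data generating process of the network

**Assumption 1 (Block model).** Fix $\kappa\ge2$, a positive probability vector $\pi\in\mathbb R^\kappa$, and a symmetric $\kappa\times\kappa$ matrix $B$ with positive entries. The labels $c(i)$ are i.i.d. with law $\pi$. Given the labels, edges are independent with probabilities $B_{c(i)c(j)}\log n/n$. Writing
$$m_a=(B_{ab}\pi_b)_{b\le\kappa},\qquad \mu_a=|m_a|,$$
we assume $\mu_a>1$ for every $a$.

The last condition puts the graph above the connectivity threshold. Below it there are isolated vertices, which no walk visits.

The *profile* $x_i\in\mathbb R^\kappa$ of vertex $i$ has entries
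$$x_{ib}=\frac{\#\{j\sim i:\ c(j)=b\}}{\log n}.$$
Let $Q$ be the stochastic matrix with rows $Q_a=m_a/\mu_a$. It is reversible with respect to $(\pi_a\mu_a)_a$. Let $\Theta\in\{0,1\}^{n\times\kappa}$ have rows $\mathbf e_{c(i)}$.

### 2.2 Assumptions on the sampling scheme

**Assumption 2 (The node2vec sampler).** Fix integers $k\ge T\ge2$ and $\ell\ge1$, and reals $p,q>0$ and $\alpha$.

i) A walk $X_0,\dots,X_k$ starts from a uniform directed edge. Given $(X_{t-1},X_t)$, the next vertex is a neighbor of $X_t$. It is chosen with weight $1/p$ if it equals $X_{t-1}$, weight $1$ if it is adjacent to $X_{t-1}$, and weight $1/q$ otherwise.

ii) The positive pair is $(X_s,X_t)$, where $(s,t)$ is uniform among ordered pairs with $1\le|s-t|\le T$.

iii) There are $\ell$ negative samples, drawn with probability proportional to the $\alpha$-th power of the marginal law of a member of the positive pair.

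Given the graph, define
$$P_{ij}=n\,\mathbb P\big((X_s,X_t)=(i,j)\big),\qquad r_i=\sum_jP_{ij},\qquad N_{ij}=\frac{\ell\, r_i\,r_j^\alpha}{\sum_h r_h^\alpha}.$$
The matrix $P$ is symmetric. Let $w_t\propto k+1-t$, for $1\le t\le T$, be the probability that the two times differ by $t$, and put
$$R=\sum_{t=1}^Tw_tQ^{t-1}.$$
The matrix $R$ is stochastic with positive entries. It is also invertible. Indeed, the eigenvalues of $Q$ lie in $(-1,1]$, and $\sum_tw_tz^{t-1}>0$ on this interval because the $w_t$ decrease.

### 2.3 Assumptions on the risk and the embedding dimension

For $U,V\in\mathbb R^{n\times d}$ with rows $u_i,v_i$, we study
$$\mathcal R_n(U,V)=L(UV^\top)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad L(M)=\sum_{i,j}\big\{P_{ij}\varphi(-M_{ij})+N_{ij}\varphi(M_{ij})\big\}.$$
Here $L(UV^\top)$ is $n$ times the expectation of (1). No constraint is placed on $U$ or $V$.

**Assumption 3 (Dimension and weight decay).** One of the following holds:

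- (A) $\lambda=0$ and $d=\kappa$;
- (B) $\lambda\to0$, $\lambda(\log n)^{1/4}\to\infty$, and $d=d(n)\ge\kappa$ is arbitrary.

Let $\bar\mu=\sum_a\pi_a\mu_a$ and $Z=\sum_a\pi_a\mu_a^\alpha$. For nonzero $x\ge0$ define
$$\beta_b(x)=\frac{(xR)_b}{\bar\mu},\qquad \nu_b(x)=\frac{\ell|x|\,\pi_b\mu_b^\alpha}{\bar\mu Z},\qquad \nu'_b(x)=\frac{\ell|x|^\alpha\,\pi_b\mu_b}{\bar\mu Z}.$$
These will be the limiting weights between community $b$ and a vertex with profile $x$. The first is the positive weight. The other two are the negative weights when the vertex is the center and the context, respectively. Set
$$f_b(x)=\log\frac{\beta_b(x)}{\nu_b(x)},\qquad g_b(x)=\log\frac{\beta_b(x)}{\nu'_b(x)},\qquad \Lambda_{ab}=\log\frac{Z\,(QR)_{ab}}{\ell\,\pi_b\mu_b^\alpha}.\tag{2}$$
Then $\Lambda_{ab}=f_b(m_a)$, and reversibility of $Q$ gives $\Lambda_{ab}=g_a(m_b)$.

**Assumption 4 (Non-degeneracy).** The matrix $\Lambda$ is invertible.

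**Remark.** For any $\pi$ and any hyperparameters, Assumption 4 holds for Lebesgue-almost every $B$. The function $\det\Lambda$ is real analytic in $B$, so it suffices to show that it is not identically zero. If $B$ has unit diagonal and off-diagonal entries $\epsilon\to0$, then $\Lambda/\log(1/\epsilon)$ tends to the identity minus the all-ones matrix, which is invertible.

## 3 Asymptotics of the learned embedding vectors

### 3.1 Uniform convergence over the vertices

**Theorem 2.** *Suppose Assumptions 1–4 hold. W.h.p., $\mathcal R_n$ has a balanced global minimizer, and all global minimizers have the same product $UV^\top$. In case (B) all global minimizers are balanced. Every balanced global minimizer satisfies*
$$u_i=\big(f(x_i)+\xi_i\big)H,\qquad v_i=\big(g(x_i)+\xi_i'\big)H',\qquad \max_i\big(\|\xi_i\|+\|\xi'_i\|\big)=o_p(1).$$
*Here $H,H'\in\mathbb R^{\kappa\times d}$ have all $\kappa$ singular values in $[c,C]$, and the errors $\xi_i,\xi_i'$ do not depend on the choice of minimizer.*

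**Remark.** At logarithmic degree, polynomially many profiles lie at constant distance from their means. So $x_i$ cannot be replaced by $m_{c(i)}$ in this statement.

Since $R$ is invertible, knowing $f(x)$ is equivalent to knowing $x/|x|$. Likewise, knowing $g(x)$ is equivalent to knowing $x/|x|^\alpha$, whose entries sum to $|x|^{1-\alpha}$. Hence
$$f(x)=f(x')\iff \frac{x}{|x|}=\frac{x'}{|x'|};\qquad g\text{ is injective if }\alpha\ne1;\qquad g=f\text{ if }\alpha=1.\tag{3}$$

### 3.2 Thresholds for exact recovery

The rate function of a profile in community $a$ is
$$I_a(x)=\sum_b\Big\{x_b\log\frac{x_b}{m_{ab}}-x_b+m_{ab}\Big\}.$$
By the minimax theorem,
$$D_{\rm CH}(a,b):=\min_{x\ge0}\max\{I_a(x),I_b(x)\}=\max_{t\in[0,1]}\sum_h\big\{tm_{ah}+(1-t)m_{bh}-m_{ah}^tm_{bh}^{1-t}\big\}.\tag{4}$$
This is the Chernoff–Hellinger divergence. Write $D_{\rm CH}=\min_{a\ne b}D_{\rm CH}(a,b)$. Abbe and Sandon (2015) prove that the partition can be recovered from the graph w.h.p. if $D_{\rm CH}>1$, and that no algorithm does so if $D_{\rm CH}<1$.

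For a probability vector $y$, we have $I_a(sy)=s\,\mathrm{KL}(y\|Q_a)+s\log(s/\mu_a)-s+\mu_a$. Minimizing over $s$ gives
$$J_a(y):=\min_{s>0}I_a(sy)=\mu_a\big(1-e^{-\mathrm{KL}(y\|Q_a)}\big),\quad\text{attained only at } s=\mu_a-J_a(y).\tag{5}$$
Define
$$D_{\rm ray}(a,b)=\min_y\max\{J_a(y),J_b(y)\},\qquad D_{\rm ray}=\min_{a\ne b}D_{\rm ray}(a,b).$$

*Single linkage* starts from singletons and repeatedly merges the two clusters containing the closest pair of points, until $\kappa$ clusters remain.

**Theorem 3.** *Suppose Assumptions 1–4 hold. The following statements hold w.h.p. for every balanced global minimizer.*

*a) If $\alpha\ne1$ and $D_{\rm CH}>1$, single linkage on the context vectors recovers the communities exactly.*

*b) If $D_{\rm ray}>1$, single linkage on the center vectors recovers the communities exactly.*

*c) Suppose $D_{\rm ray}<1$, and fix $\epsilon>0$. Then some two center vectors from different communities are within distance $\epsilon$. Moreover, for all pairwise disjoint convex sets $\mathcal K_1,\dots,\mathcal K_\kappa\subseteq\mathbb R^d$,*
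$$\#\{i:\ u_i\notin\mathcal K_{c(i)}\}\ge n^{1-D_{\rm ray}-\epsilon}.$$

*In a) and b), vectors from different communities are at distance at least $c$. If $\alpha=1$, then b) and c) also hold for the context vectors.*

**Remark.** Part a) matches the information-theoretic threshold, and the procedure needs to know only $\kappa$. In part c), the sets may depend on the graph and the true labels. It therefore covers $k$-means, nearest true centroid classification and all linear classifiers. Its first assertion excludes any Lipschitz classifier with a fixed margin.

### 3.3 Importance of the choice of embedding vector

**Proposition 4.** *For $a\neq b$ we have $D_{\rm ray}(a,b)\le D_{\rm CH}(a,b)$, with equality if and only if $\mu_a=\mu_b$. For every $C$, there are two-community models satisfying Assumptions 1 and 4 with $D_{\rm CH}>C$ and $D_{\rm ray}<1/C$.*

The loss of information is thus invisible in the planted partition model with equal community sizes. In a two-community planted partition model, it appears as soon as the proportions differ. At the scale of exact recovery, the center vectors themselves are therefore a source of error for unequal communities.

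## 4 Asymptotic formulae for the sampling weights

From now on we condition on the labels. We assume that the community sizes satisfy $|n_a/n-\pi_a|\le\delta$, which holds w.h.p.

Let $\mathcal S_a=\{x\ge0: I_a(x)\le1\}$. This set is compact and convex, and it omits $0$ because $I_a(0)=\mu_a>1$. Choose $c_0,C_0>0$ such that $c_0<|x|<C_0$ on every $\mathcal S_a$, and put $\mathcal X=\{x\ge0:c_0\le|x|\le C_0\}$.

Let $\hat A$ be the adjacency matrix divided by $\log n$, and let $\bar A=\Theta B\Theta^\top/n$. With $C_0$ sufficiently large, let $\mathcal E$ be the set of graphs such that:

- (E1) every profile lies in $\mathcal X$;
- (E2) $\|\hat A-\bar A\|\le C_0\delta$;
- (E3) no two vertices have three common neighbors.

Multiplying (E2) by $\Theta$ shows that on $\mathcal E$
$$\sum_i\|x_i-m_{c(i)}\|^2\le C\delta^2n.\tag{6}$$

Let $D=\mathrm{diag}(|x_i|)$, so that $S=D^{-1}\hat A$ is the transition matrix of the simple random walk. For $a=c(i)$ and $b=c(j)$, define
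$$P^0=\frac1{\bar\mu}D\sum_{t=1}^Tw_tS^t,\qquad \bar P_{ij}=\frac{\beta_b(m_a)}{n\pi_b},\qquad \bar N_{ij}=\frac{\nu_b(m_a)}{n\pi_b}.$$

**Proposition 5.** *The graph lies in $\mathcal E$ w.h.p. For large $n$, the following hold uniformly over $\mathcal E$.*

*a) For all $i$ and $j$,*
$$\sum_h|P_{ih}-P^0_{ih}|\le C\delta,\qquad N_{ij}=(1+O(\delta))\frac{\ell|x_i||x_j|^\alpha}{n\bar\mu Z}.$$

*b) $\|P-\bar P\|+\|N-\bar N\|\le C\delta$.*

*c) If two graphs in $\mathcal E$ differ only in the edges at one vertex, their weights satisfy $\|P-P'\|_1+\|N-N'\|_1\le C$.*

In particular, all row and column sums of $P$ and $N$ are bounded, and $c/n\le N_{ij}\le C/n$.

## 5 Discussion

The positive and negative weights of a center vertex are both proportional to its degree, so the degree cancels from its center vector. For a context vertex they scale with different powers of the degree, unless $\alpha=1$. We have quantified exactly what this cancellation costs. This gives a statistical reason both for taking $\alpha\ne1$ and for keeping the context vectors.

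Our results concern global minimizers of the risk, and do not address the convergence of stochastic gradient descent. We do not treat singular $\Lambda$, the case $d>\kappa$ without weight decay, or equality at the thresholds. Finally, Theorem 3c) is a statement about the geometry of the embedding. It does not exclude a decoder which extracts information from the vanishing errors $\xi_i$.

## Appendix A. Proof outline for Theorem 2

We first minimize over a bounded convex set of factors on which the basis is fixed. The negative samples make $L$ strongly convex in the inner products, and the gradient at the minimizer has small operator norm. Together these give quadratic growth of the objective.

Changing the edges at one vertex changes the objective by $O(1)$, and hence moves the minimizer by $O(1)$ in Frobenius norm. It follows that no vertex has many badly embedded neighbors. The first-order conditions then identify every vector. Lastly, we show that this minimizer is also the unconstrained global minimizer.

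## Appendix B. Proof of results in Section 4

### B.1 Large sample behavior of the profiles

**Lemma 6.** *Let $\epsilon_n\to0$. For each $i$, let $W_i\subseteq[n]\setminus\{i\}$ have size at most $\epsilon_nn$ and be determined by the edges not incident to $i$. For each fixed $\eta>0$, w.h.p. every $i$ has fewer than $\eta\log n$ neighbors in $W_i$.*

*Proof.* Given $W_i$, the count is a sum of independent indicators with total mean at most $C\epsilon_n\log n$. By the Chernoff bound, it reaches $\eta\log n$ with probability at most $(eC\epsilon_n/\eta)^{\eta\log n}=o(1/n)$. Take a union bound. ∎

**Lemma 7.** *Fix a community $a$.*

*a) If $I_a(x)<1$ and $\epsilon>0$, then w.h.p. at least $n^{1-I_a(x)-\epsilon}$ vertices of community $a$ satisfy $\|x_i-x\|\le\epsilon$.*

*b) The set $\{x_i:c(i)=a\}$ converges in probability to $\mathcal S_a$ in Hausdorff distance.*

*Proof.* The neighbor counts of a vertex are independent binomials. By Stirling's formula,
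$$\mathbb P(x_i=z)=n^{-I_a(z)+o(1)}\tag{7}$$
uniformly over bounded sets of $z$ for which $z\log n$ is a nonnegative integer vector.

For a), fix a set of $\lfloor n/\log n\rfloor$ vertices in community $a$, and count only their neighbors outside this set. The resulting profiles are independent and still satisfy (7). The number of them equal to $\lfloor x\log n\rfloor/\log n$ is binomial with mean $n^{1-I_a(x)+o(1)}$, so it is w.h.p. at least half of its mean. By Lemma 6, the omitted edges change all profiles by $o_p(1)$.

For b), w.h.p. all degrees are at most $C\log n$, which leaves $(\log n)^{O(1)}$ possible profiles. Outside an $\epsilon$-neighborhood of $\mathcal S_a$, the infimum of $I_a$ exceeds $1$. By (7) and a union bound, w.h.p. no profile from community $a$ lies there. Conversely, $\{I_a<1\}$ is dense in $\mathcal S_a$, since $I_a$ is convex and $I_a(m_a)=0$. Apply a) to a finite $\epsilon$-net of such points. ∎

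### B.2 Proof of Proposition 5

Lemma 7b) gives (E1). For (E2) we use Lei and Rinaldo (2015, Theorem 5.2): if edges are independent with probabilities $O(\log n/n)$, then w.h.p. the adjacency matrix is within $C\sqrt{\log n}$ of its mean in operator norm. The diagonal of $\bar A$ contributes only $O(1/n)$. The expected number of violations of (E3) is $O(n^5(\log n/n)^6)=o(1)$.

*Part a).* Call three consecutive vertices of a path *exceptional* if the first and last are equal or adjacent. By (E3), a directed edge has at most three exceptional continuations. The normalizing constant of a node2vec step at vertex $h$ is therefore $\deg(h)/q+O(1)$. Hence the ratio of the probability of a path to its probability under the stationary simple random walk is always $O(1)$, and it is $1+O(1/\log n)$ if the path has no exceptional triple.

Condition the simple walk on $X_s=i$. Generate it forwards from time $s$, and then backwards using reversibility. Each new vertex completes an exceptional triple with probability $O(1/\log n)$. Since $\mathbb P(X_s=i)=O(1/n)$, row $i$ of $P$ is within $O(1/\log n)$ in $\ell_1$ of its analogue for the simple walk.

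That analogue is $P^0$ with $\bar\mu$ replaced by $n^{-1}\sum_i|x_i|$, which equals $\bar\mu+O(\delta)$ by (6). This proves the first claim. It follows that $r_i=|x_i|/\bar\mu+O(\delta)$. By (6) we also have $n^{-1}\sum_h|x_h|^\alpha=Z+O(\delta)$, which gives the formula for $N_{ij}$.

*Part b).* The matrix $P-P^0$ is symmetric, so a) gives $\|P-P^0\|\le C\delta$. Write $DS^t=\hat A(D^{-1}\hat A)^{t-1}$. By (E1) and (E2), replacing each $\hat A$ by $\bar A$ costs $O(\delta)$ in operator norm.

Let $\bar D=\mathrm{diag}(\mu_{c(i)})$. The rows of $\bar A$ have norm $O(n^{-1/2})$, so (6) gives $\|(D^{-1}-\bar D^{-1})\bar A\|_F\le C\delta$. Finally, on block $(a,b)$ the entries of $\bar A(\bar D^{-1}\bar A)^{t-1}$ are $(1+O(\delta))(m_aQ^{t-1})_b/(n\pi_b)$. Summing over $t$ proves the bound for $P$. Part a) and (6) give $\|N-\bar N\|_F\le C\delta$.

*Part c).* Let the graphs differ at vertex $i$. In either graph, the walk visits a given vertex with probability $O(1/n)$. The ratio of the two edge counts is $1+O(1/n)$. We divide paths into three kinds.

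- Paths through $i$ have total probability $O(1/n)$ in both graphs.
- Paths which avoid $i$, but meet a neighbor of $i$ in either graph, have total probability $O(\log n/n)$. Their step weights are unchanged, and each normalizing constant changes by $O(1)$. Their two probabilities thus have ratio $1+O(1/\log n)$.
- For all other paths the transitions are unchanged, and the ratio is $1+O(1/n)$.

The two laws are therefore within $O(1/n)$ in total variation. So $\|P-P'\|_1\le C$ and $\sum_h|r_h-r_h'|\le C$. Since the $r_h$ and $r_h'$ are bounded above and away from zero, the definition of $N$ gives $\|N-N'\|_1\le C$. ∎

## Appendix C. Proof of Theorem 2

### C.1 An auxiliary problem

Put $U^*=\Theta\Lambda$, $V^*=\Theta$ and $M^*=U^*V^{*\top}$, so that $M^*_{ij}=\log(\bar P_{ij}/\bar N_{ij})$. For $\rho>0$ define the compact convex set
$$\mathcal C(\rho)=\Big\{(U,V)\in(\mathbb R^{n\times\kappa})^2:\ \max_i\|u_i\|\le\rho,\ \ \max_i\|v_i\|\le\rho,\ \ \frac1{n_b}\sum_{c(j)=b}v_j=\mathbf e_b\ \text{ for all } b\Big\}.$$
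Fix
$$\rho=2+\max_{x\in\mathcal X}\big(\|f(x)\|+\|g(x)\Lambda^{-\top}\|\big),$$
so that $(U^*,V^*)\in\mathcal C(\rho)$.

Let $\Phi(M)=L(M)+\lambda\|M\|_*$. For each graph in $\mathcal E$, fix a minimizer $(\hat U,\hat V)$ of $\Phi(UV^\top)$ over $\mathcal C(\rho)$, and write $\hat M=\hat U\hat V^\top$. Let $\bar L$ be $L$ with $(P,N)$ replaced by $(\bar P,\bar N)$. The bounds in Lemmas 8–11 are deterministic and uniform over $\mathcal E$.

**Lemma 8.** *Let $\psi:\mathbb R\to\mathbb R$ be smooth. For $(U,V)\in\mathcal C(\rho)$ and any $n\times n$ matrix $E$, we have $\|E\circ\psi(UV^\top)\|\le C\|E\|$.*

*Proof.* On the product of two balls of radius $\rho$, the function $\psi(\langle u,v\rangle)$ agrees with a smooth periodic function on $\mathbb R^{2\kappa}$. Its Fourier coefficients are absolutely summable. Each Fourier mode acts on $E$ by multiplying it on both sides by diagonal unitary matrices. ∎

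**Lemma 9.** *Fix $\rho'$. Let $(U,V),(U',V')\in\mathcal C(\rho')$ have products $M,M'$, and suppose that the singular values of $U$ are at least $c\sqrt n$. Then*
$$\|U'-U\|_F+\|V'-V\|_F\le Cn^{-1/2}\|M'-M\|_F.$$

*Proof.* The constraint on the means gives $U'-U=(M'-M)\Theta\,\mathrm{diag}(1/n_b)$, which bounds the first term. For the second, use $U(V'-V)^\top=M'-M-(U'-U)V'^\top$ and $\|V'\|\le\rho'\sqrt n$. ∎

**Lemma 10.** *We have $\|\hat U-U^*\|_F+\|\hat V-V^*\|_F=o(\sqrt n)$. Moreover, $G=\nabla L(\hat M)$ satisfies $\|G\|=o(1)$, and its $(\kappa+1)$-th singular value is at most $C\delta^{1/2}$.*

*Proof.* By Lemma 8 and Proposition 5b), every product $M$ of a pair in $\mathcal C(\rho)$ satisfies
$$|L(M)-\bar L(M)|\le C\delta n,\qquad \|\nabla L(M)-\nabla\bar L(M)\|\le C\delta.\tag{8}$$
On matrices with entries bounded by $\rho^2$, the function $\bar L$ is $(c/n)$-strongly convex and has a $(C/n)$-Lipschitz gradient, both in Frobenius norm.

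We have $\nabla\bar L(M^*)=0$ and $\Phi(\hat M)\le\Phi(M^*)$. Hence $\|\hat M-M^*\|_F^2\le C(\delta+\lambda)n^2$. Lemma 9 and Assumption 4 give the first claim, and (8) gives $\|G\|=o(1)$.

Let $\Pi$ be the orthogonal projection which averages within communities. Then $(\Pi\hat U,\Pi\hat V)\in\mathcal C(\rho)$, and its product $\bar M=\Pi\hat M\Pi$ satisfies $\|\bar M\|_*\le\|\hat M\|_*$. The matrix $\nabla\bar L(\bar M)$ is constant on blocks, so it is orthogonal to $\hat M-\bar M$ and has rank at most $\kappa$. Therefore
$$\frac cn\|\hat M-\bar M\|_F^2\le\bar L(\hat M)-\bar L(\bar M)\le C\delta n.$$
Together with (8), this gives $\|G-\nabla\bar L(\bar M)\|\le C\delta^{1/2}$, which proves the last claim. ∎

In particular, all singular values of $\hat U$ and $\hat V$ are of order $\sqrt n$, and $\hat M$ has rank $\kappa$.

Let $Y$ be obtained from $\hat M$ by replacing its nonzero singular values by $1$. This is a subgradient of the nuclear norm at $\hat M$. We can write $Y=\hat UE\hat V^\top$ with $\|E\|\le C/n$, so the entries of $Y$ are $O(1/n)$. Put $\Gamma=G+\lambda Y$, so that $\|\Gamma\|=o(1)$, and define
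$$\mathcal D(U,V)=\big\langle\Gamma,\ (U-\hat U)\hat V^\top+\hat U(V-\hat V)^\top\big\rangle.$$

### C.2 Quadratic growth

**Lemma 11.** *We have $\mathcal D\ge0$ on $\mathcal C(\rho)$. For each fixed $\rho'\ge\rho$ there is $c(\rho')>0$ such that, for large $n$ and all $(U,V)\in\mathcal C(\rho')$,*
$$\Phi(UV^\top)-\Phi(\hat M)\ge\mathcal D(U,V)+c(\rho')\big(\|U-\hat U\|_F^2+\|V-\hat V\|_F^2\big).$$

*Proof.* The function $\|UV^\top\|_*=\mathrm{tr}\big[(V^\top V)^{1/2}U^\top U(V^\top V)^{1/2}\big]^{1/2}$ is smooth where $U$ and $V$ have full column rank. It dominates $\langle Y,UV^\top\rangle$, with equality at $(\hat U,\hat V)$, so the two functions have the same derivative there. Thus $\mathcal D$ is the directional derivative of $\Phi(UV^\top)$ at $(\hat U,\hat V)$. By optimality, it is nonnegative on the convex set $\mathcal C(\rho)$.

Let $M=UV^\top$. Since $N_{ij}\ge c/n$, the function $L$ is $(c'/n)$-strongly convex on matrices with entries bounded by $\rho'^2$, where $c'$ depends on $\rho'$. Hence
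$$\Phi(M)-\Phi(\hat M)\ge\langle\Gamma,M-\hat M\rangle+\frac{c'}{2n}\|M-\hat M\|_F^2.$$
The inner product equals $\mathcal D(U,V)+\langle\Gamma,(U-\hat U)(V-\hat V)^\top\rangle$. Its second term is at most $\|\Gamma\|\,\|U-\hat U\|_F\|V-\hat V\|_F$ in absolute value. Now apply Lemma 9 and $\|\Gamma\|=o(1)$. ∎

### C.3 Leaving out one vertex

Define
$$\Delta_j=\|\hat u_j-u_j^*\|+\|\hat v_j-v_j^*\|+\|x_j-m_{c(j)}\|.$$
On $\mathcal E$ these numbers are bounded, and $\sum_j\Delta_j^2=o(n)$ by (6) and Lemma 10.

**Lemma 12.** *Uniformly in $i$ and $b$,*
$$\sum_j(P_{ij}+N_{ij}+N_{ji})\Delta_j=o_p(1),\tag{9}$$
$$\sum_{c(j)=b}(P_{ij},\,N_{ij},\,N_{ji})=\big(\beta_b(x_i),\,\nu_b(x_i),\,\nu_b'(x_i)\big)+o_p(1).\tag{10}$$

*Proof.* Fix $\eta>0$. For each $i$, and each graph on $[n]\setminus\{i\}$ which extends to a member of $\mathcal E$, fix one such extension. Apply this choice to the observed graph with $i$ deleted, and mark the quantities belonging to the extension by primes.

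Put $W_i=\{j\ne i:\Delta'_j>\eta\}$, or $W_i=\emptyset$ if there is no extension. These sets satisfy the hypotheses of Lemma 6. So w.h.p. every $i$ has fewer than $\eta\log n$ neighbors in $W_i$.

If the observed graph lies in $\mathcal E$, the extension exists for every $i$. By Proposition 5c), the two objectives differ by at most $C$ on $\mathcal C(\rho)$. Thus $\Phi(\hat M')\le\Phi(\hat M)+2C$, and Lemma 11 gives
$$\|\hat U'-\hat U\|_F^2+\|\hat V'-\hat V\|_F^2\le C.$$
Also $\|x'_j-x_j\|\le1/\log n$ for $j\ne i$. Therefore at most $1+C/\eta^2$ vertices outside $W_i$ have $\Delta_j>2\eta$. By (E1), w.h.p. $\max_i\sum_jS_{ij}\Delta_j\le C\eta$. As $\eta$ is arbitrary,
$$\max_i\sum_jS_{ij}\Delta_j=o_p(1).\tag{11}$$

Since $S$ is stochastic, (11) also holds for each power $S^t$ with $t\ge1$. With Proposition 5a), this proves the part of (9) involving $P$.

Row $j$ of $S\Theta-\Theta Q$ is $x_j/|x_j|-Q_{c(j)}$, which has norm $O(\Delta_j)$. So (11) gives $S^2\Theta=S\Theta Q+o_p(1)$, uniformly over the entries. By induction, $S^t\Theta=S\Theta Q^{t-1}+o_p(1)$ for $t\le T$. Row $i$ of $P^0\Theta$ is therefore $x_iR/\bar\mu+o_p(1)$, which proves the part of (10) involving $P$.

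The statements about $N$ follow from Proposition 5a), (6) and $\sum_j\Delta_j=o(n)$. ∎

### C.4 Identifying each vector

**Lemma 13.** *We have*
$$\max_i\|\hat u_i-f(x_i)\|+\max_j\|\hat v_j-g(x_j)\Lambda^{-\top}\|=o_p(1).$$
*Moreover, w.h.p. $\Gamma\hat V=0$ and $\Gamma^\top\hat U=0$.*

*Proof.* Let
$$h_x(u)=\sum_b\big\{\beta_b(x)\varphi(-u_b)+\nu_b(x)\varphi(u_b)\big\}.$$
Its gradient vanishes at $f(x)$. It is strongly convex on the ball of radius $\rho$, uniformly in $x\in\mathcal X$.

Row $i$ of $\Gamma\hat V$ is
$$\sum_j\big\{N_{ij}\sigma(\langle\hat u_i,\hat v_j\rangle)-P_{ij}\sigma(-\langle\hat u_i,\hat v_j\rangle)\big\}\hat v_j+O(\lambda).$$
By (9) we may replace $\hat v_j$ by $\mathbf e_{c(j)}$. Then (10) shows that this row equals $\nabla h_{x_i}(\hat u_i)+o_p(1)$, uniformly in $i$.

Replacing $\hat u_i$ by $f(x_i)$ keeps the pair in $\mathcal C(\rho)$. The inequality $\mathcal D\ge0$ therefore gives
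$$c\|\hat u_i-f(x_i)\|^2\le\big\langle\nabla h_{x_i}(\hat u_i),\ \hat u_i-f(x_i)\big\rangle\le o_p(1).$$

In the same way, row $j$ of $\Gamma^\top\hat U$ equals $\nabla h'_{x_j}(\hat v_j)+o_p(1)$, where
$$h'_x(v)=\sum_a\big\{\beta_a(x)\varphi(-(v\Lambda^\top)_a)+\nu'_a(x)\varphi((v\Lambda^\top)_a)\big\}.$$
By Assumption 4, this function is uniformly strongly convex on the ball, and its gradient vanishes at $g(x)\Lambda^{-\top}$.

Here we must also preserve the community means. Add $z=g(x_j)\Lambda^{-\top}-\hat v_j$ to $\hat v_j$, and subtract $z/|\mathcal V|$ from each $\hat v_i$ with $i$ in
$$\mathcal V=\{i\ne j:\ c(i)=c(j),\ \Delta_i\le1/2\}.$$
Since $|\mathcal V|\ge cn$, the new pair lies in $\mathcal C(\rho)$. The subtraction contributes at most $\|\Gamma\|\|\hat U\|\|z\||\mathcal V|^{-1/2}=o(1)$ to $|\mathcal D|$. So the preceding argument gives $\|z\|=o_p(1)$, uniformly in $j$.

By the choice of $\rho$, w.h.p. all the norm constraints are inactive. Let $(U,V)$ be sufficiently near $(\hat U,\hat V)$, and let $\Xi$ be the matrix whose rows are the community means of $V$. Then $(U\Xi^\top,V\Xi^{-1})$ lies in $\mathcal C(\rho)$ and has the same product as $(U,V)$. Hence $(\hat U,\hat V)$ is an unconstrained local minimizer of $\Phi(UV^\top)$, and its derivative $\mathcal D$ vanishes identically. ∎

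We now restrict to an event of probability tending to one on which Lemmas 12 and 13 hold with deterministic $o(1)$ errors.

### C.5 Global optimality in case (B)

By Lemma 13, the row and column spaces of $\Gamma$ are orthogonal to those of $Y$. The nonzero singular values of $G=\Gamma-\lambda Y$ thus consist of $\kappa$ copies of $\lambda$ together with those of $\Gamma$. Since $\delta^{1/2}=o(\lambda)$, Lemma 10 forces $\|\Gamma\|<\lambda$.

It follows that $-G/\lambda=Y-\Gamma/\lambda$ is a subgradient of the nuclear norm at $\hat M$. So $\hat M$ is the unique minimizer of the strictly convex function $\Phi$ over all $n\times n$ matrices.

We use the standard inequality $\frac12(\|U\|_F^2+\|V\|_F^2)\ge\|UV^\top\|_*$, in which equality holds exactly for balanced pairs. It shows that, for every $d\ge\kappa$, the global minimizers of $\mathcal R_n$ are the balanced factorizations of $\hat M$.

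### C.6 Global optimality in case (A)

Take any sequence $U,V\in\mathbb R^{n\times\kappa}$ whose products $M$ satisfy $L(M)\le L(\hat M)$. We show that $M=\hat M$ for large $n$.

*Step 1: Most inner products are close to their limits.* We use Alon et al. (2005, Theorem 1.3): any two finite multisets in $\mathbb R^s$ have subsets, each of relative size at least $2^{-s-1}$, between which the inner products are either all nonnegative or all negative.

Apply this to the vectors $(u_i,-t)$ and $(v_j,1)$. It gives a rectangle of index pairs on which the indicator of $M_{ij}<t$ is constant. The complement of this rectangle is a disjoint union of two rectangles, on which we recurse. After $h$ rounds, fewer than $2^h$ such rectangles cover all but a fraction $(1-4^{-\kappa-2})^h$ of the pairs.

On each rectangle, the sums of $P$ and $\bar P$ differ by at most $C\delta n$, by Proposition 5b). Letting $h\to\infty$ slowly, we obtain
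$$\sum_{i,j}P_{ij}\mathbb 1[M_{ij}<t]\ge\sum_{i,j}\bar P_{ij}\mathbb 1[M_{ij}<t]-o(n)$$
uniformly in $t$. The same holds with $(N,\bar N,-M)$ in place of $(P,\bar P,M)$. Integrating over level sets gives, for each fixed $\tau$,
$$L(M)\ge\sum_{i,j}\big\{\bar P_{ij}\min(\varphi(-M_{ij}),\tau)+\bar N_{ij}\min(\varphi(M_{ij}),\tau)\big\}-o(n).$$

For a large fixed $\tau$, each summand exceeds the corresponding summand of $\bar L(M^*)$ by at least $(c/n)\min\{(M_{ij}-M^*_{ij})^2,1\}$. On the other hand, (8) gives $L(M)\le L(\hat M)\le L(M^*)\le\bar L(M^*)+o(n)$. Hence
$$\sum_{i,j}\min\{(M_{ij}-M^*_{ij})^2,1\}=o(n^2).\tag{12}$$

*Step 2: Choosing a basis.* Choose a row $i_a$ and a column $j_a$ uniformly from each community $a$. By (12), there is a choice for which $(M_{i_aj_b})_{a,b}=\Lambda+o(1)$, and each chosen row and column is within $o(1)$ of $M^*$ outside $o(n)$ entries.

Since $\Lambda$ is invertible, the $v_{j_b}$ form a basis. Change basis, keeping $M$ fixed, so that $v_{j_b}=\mathbf e_b$. The chosen columns now show that $u_i=u_i^*+o(1)$ for all but $o(n)$ vertices. The vectors $u_{i_a}$ are the rows of $\Lambda+o(1)$, so the chosen rows show that $v_j=v_j^*+o(1)$ for all but $o(n)$ vertices.

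*Step 3: Removing large vectors.* Let $\rho'\ge\rho$ be a constant, chosen below. Call a row of $U$ or $V$ *large* if its norm exceeds $\rho'$. Let $s$ be the number of large rows, so that $s=o(n)$. Obtain $(\tilde U,\tilde V)$ by replacing the large rows by zero.

The community means of $\tilde V$ are $\mathbf e_b+o(1)$. After a further change of basis by a matrix $I+o(1)$, applied to both pairs, we have $(\tilde U,\tilde V)\in\mathcal C(2\rho')$. The large rows then have norm at least $\rho'/2$.

Let $L_{\rm large}$ be the sum of the terms of $L(M)$ which involve a large vector. Since $P$ and $N$ have bounded row and column sums,
$$L(\tilde U\tilde V^\top)\le L(M)-L_{\rm large}+C_1s,$$
where $C_1$ does not depend on $\rho'$. Lemma 11, with $\mathcal D=0$, now gives
$$c(2\rho')\big(\|\tilde U-\hat U\|_F^2+\|\tilde V-\hat V\|_F^2\big)+L_{\rm large}\le C_1s.\tag{13}$$
If $s=0$, this proves $M=\hat M$. We suppose $s\ge1$ and derive a contradiction.

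*Step 4: Large vectors are too costly.* Choose $\gamma>0$ such that $\max_b|z_b|$ and $\max_a|(z\Lambda^\top)_a|$ are both at least $4\gamma\|z\|$ for all $z\in\mathbb R^\kappa$. Let $\mathcal W$ consist of the vertices $j$ which have a large vector or satisfy $\|\tilde u_j-\hat u_j\|+\|\tilde v_j-\hat v_j\|>\gamma$. By (13), $|\mathcal W|\le C(\rho')s=o(n)$. Proposition 5b) then gives
$$\sum_{i,j\in\mathcal W}(P_{ij}+N_{ij})\le C\delta|\mathcal W|+C|\mathcal W|^2/n=o(s).\tag{14}$$

Call a vertex $j$ *steady* if $j\notin\mathcal W$ and $\Delta_j\le\gamma$. Its vectors $u_j,v_j$ are then within $2\gamma$ of $u_j^*,v_j^*$.

The functions $\beta_b,\nu_b,\nu'_b$ are bounded away from zero on $\mathcal X$. By (9), (10) and (14), there is therefore a constant $c_2>0$, independent of $\rho'$, with the following property. At least $s/2$ of the large vectors belong to vertices $i$ for which each of $P_{ij}$, $N_{ij}$ and $N_{ji}$ sums to at least $c_2$ over the steady vertices $j$ of every community.

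If such a vector is $u_i$, choose $b$ with $|u_{ib}|\ge4\gamma\|u_i\|$. For all steady $j$ in community $b$, the products $\langle u_i,v_j\rangle$ have a common sign and absolute value at least $2\gamma\|u_i\|\ge\gamma\rho'$. Since $\varphi(t)\ge t$, these pairs contribute at least $c_2\gamma\rho'$ to $L_{\rm large}$. The same argument applies to a large $v_i$, using $v_i\Lambda^\top$.

Steady vertices have no large vector, so no pair is counted twice. Thus $L_{\rm large}\ge c_2\gamma\rho's/2$. This contradicts (13) if $\rho'>2C_1/(c_2\gamma)$.

### C.7 Concluding the proof

In both cases the global minimizers have product $\hat M$, and they include the balanced factorizations of $\hat M$. For a balanced factorization,
$$(UU^\top)^2=UV^\top VU^\top=\hat M\hat M^\top.$$
So $U$ has the same column space as $\hat U$, and its $\kappa$ nonzero singular values are of order $\sqrt n$. Hence $U=\hat UH$, where the singular values of $H$ lie in $[c,C]$. Likewise $V=\hat VH''$. Lemma 13 gives the theorem, with $H'=\Lambda^{-\top}H''$. ∎

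## Appendix D. Proofs of the recovery results

### D.1 Proof of Theorem 3

The maps $f$ and $g$ are continuous on $\mathcal X$. By Theorem 2 and Lemma 7b),
$$\{f(x_i)+\xi_i:c(i)=a\}\to f(\mathcal S_a),\qquad \{g(x_i)+\xi_i':c(i)=a\}\to g(\mathcal S_a)$$
in probability, in Hausdorff distance. The limits are compact and connected. The maps $H$ and $H'$ change distances by bounded factors.

*Parts a) and b).* If $D_{\rm CH}>1$, the sets $\mathcal S_a$ are pairwise disjoint. By (3), so are the sets $g(\mathcal S_a)$ when $\alpha\ne1$. If $D_{\rm ray}>1$, no ray from the origin meets two of the $\mathcal S_a$, so the sets $f(\mathcal S_a)$ are pairwise disjoint.

In either case, w.h.p. vectors from different communities are at distance at least $c$. Since each limit set is connected, any two vectors from one community are joined by a chain within that community whose steps are uniformly $o_p(1)$. Single linkage therefore completes every community before making any merge across communities.

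*Part c).* Let $(a,b)$ attain $D_{\rm ray}$. We may assume that $D_{\rm ray}+\epsilon<1$. By continuity, $J_a$ and $J_b$ are both smaller than $D_{\rm ray}+\epsilon/2$ on a nonempty open subset $O$ of the interior of the probability simplex.

By (2), $f(O)$ is an open subset of the hypersurface
$$\Big\{z\in\mathbb R^\kappa:\ \ell\sum_h\pi_h\mu_h^\alpha e^{z_h}=Z\Big\}.$$
By strict convexity this hypersurface contains no line segment, so $f(O)$ is not contained in a hyperplane. Choose affinely independent points $z_0,\dots,z_\kappa\in f(O)$. For all small $\eta>0$, their barycenter lies in the convex hull of any points $z'_0,\dots,z'_\kappa$ with $\|z'_h-z_h\|\le\eta$.

By (3) and (5), each $z_h$ equals $f(x)$ for some $x$ with $I_a(x)<D_{\rm ray}+\epsilon/2$, and similarly for $I_b$. Apply Lemma 7a) and Theorem 2. W.h.p., for every $h$, each of the two communities contains at least $n^{1-D_{\rm ray}-\epsilon}$ vertices with $\|f(x_i)+\xi_i-z_h\|\le\eta$. Taking $\eta$ small proves the claim about distances.

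Now suppose that convex sets $\mathcal K_1,\dots,\mathcal K_\kappa$ make fewer than $n^{1-D_{\rm ray}-\epsilon}$ errors. Then each of these $2(\kappa+1)$ groups of vertices contains a correctly classified vertex. By convexity, the image of the barycenter under $H$ lies in both $\mathcal K_a$ and $\mathcal K_b$, so the sets are not disjoint.

If $\alpha=1$, then $g=f$, and the same arguments apply to the context vectors. ∎

### D.2 Proof of Proposition 4

For $x\ne0$ we have $J_a(x/|x|)\le I_a(x)$, and always $J_a<\mu_a=I_a(0)$. This proves the inequality.

Any minimizer $y$ of $\max\{J_a,J_b\}$ satisfies $J_a(y)=J_b(y)$. Indeed, if $J_a(y)>J_b(y)$, then moving $y$ slightly towards $Q_a$ would decrease the maximum.

Suppose $\mu_a=\mu_b$, and let $y$ be such a minimizer. By (5), the same $s$ minimizes $I_a(sy)$ and $I_b(sy)$. Evaluating (4) at $sy$ gives $D_{\rm CH}(a,b)\le D_{\rm ray}(a,b)$.

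Conversely, suppose both divergences equal $\zeta$, and let $x$ attain the minimum in (4). Then $x\ne0$, and $y=x/|x|$ minimizes $\max\{J_a,J_b\}$. Thus $\zeta=J_a(y)\le I_a(x)\le\zeta$, and likewise for $b$. By (5), $|x|=\mu_a-\zeta=\mu_b-\zeta$, so $\mu_a=\mu_b$.

For the last claim, take a positive rank-one matrix $B^0_{ab}=\theta_a\theta_b$ with $\theta_1\ne\theta_2$. Scale it so that $\mu_1,\mu_2>1$ and $D_{\rm CH}>C$. For this matrix $Q_1=Q_2$. As $B\to B^0$, we therefore have $D_{\rm ray}\le J_2(Q_1)\to0$, while the strict inequalities persist. By the remark in Section 2.3, such $B$ can be chosen to satisfy Assumption 4. ∎

### D.3 Proof of Theorem 1

Here $m_1=(16,4)$ and $m_2=(4,4)$. Taking $t=1/2$ in (4) gives $D_{\rm CH}\ge2$. At $y=(0.7,0.3)$ we have $\mathrm{KL}(y\|Q_1)<0.029$ and $\mathrm{KL}(y\|Q_2)<0.083$. By (5),
$$D_{\rm ray}<\max\{20\cdot0.029,\ 8\cdot0.083\}<2/3.$$

It remains to check Assumption 4. For $\alpha\in\{3/4,1\}$ we have $\pi_b\mu_b^\alpha/Z\ge2/7>1/\ell$, so all entries of $\Lambda$ are negative. The two rows of $\Lambda$ are distinct by (3), and both lie on the curve $\ell\sum_b\pi_b\mu_b^\alpha e^{z_b}=Z$. A ray from the origin in the negative quadrant meets this curve at most once, so the rows are linearly independent. Theorem 3 now applies. ∎
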